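\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\diag}{diag}

\title{On the Universality of Cournot Games with Linear Demand\\ and Weighted Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Cournot model with a linear price and linear costs, simultaneous best responses converge to the Nash equilibrium or to an oscillation of period two. We study the classical variant in which each firm averages its best response with its previous quantity, using its own fixed weight, and we show that it is universal. For every continuous self-map of a cube and every $\varepsilon>0$, there is a market with a linear price and linear costs whose periodically sampled prices iterate that map with error at most $\varepsilon$ per iteration, for all time and on an open set of initial quantities. With convex quadratic costs, every rational continuous piecewise affine self-map of a cube can be iterated exactly, with arbitrarily small weights on the previous quantities. We also construct a single market, with a linear price, convex quadratic costs and algebraic parameters, in which it is undecidable whether a given rational initial vector leads to the unique Nash equilibrium. Our markets have very many firms.
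\end{abstract}

\section{Introduction}

Cournot~\cite{cournot} proposed an equilibrium for firms that compete in quantities, together with a process by which they might find it: each firm repeatedly best responds to the quantities of its rivals. The standard test case for this process has a linear price and linear or convex quadratic costs. That game has a strictly concave potential~\cite{monderer} and a unique equilibrium, and the firms interact only through the price.

Simultaneous moves can nevertheless prevent convergence. Palander~\cite{palander} and Theocharis~\cite{theocharis} found that, with linear costs, the interior equilibrium is unstable as soon as there are four firms. McManus and Quandt~\cite{mcmanus} and Fisher~\cite{fisher} replied that firms adjust gradually, and studied how adjustment speeds and increasing marginal costs affect stability. These analyses are linear and ignore the constraint that quantities are non-negative. C\'anovas, Puu and Ru\'iz~\cite{canovas} imposed the constraint and found oscillations of period two. Liu, Lu, Shan and Wang~\cite{liu} then showed that, for linear costs and full adjustment, every trajectory converges to the equilibrium or to such an oscillation. They remark without proof that longer periods remain impossible when firms average the best response with the previous quantity, and they ask how fast convergence is. Averaging is the gradual adjustment of McManus, Quandt and Fisher, so the question that remains is the global form of the classical stability problem:
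\begin{quote}
{\em Which long-run behaviors can a Cournot market with a linear price have when firms adjust gradually, and can we tell whether it will reach the equilibrium?}
\end{quote}

The remark in~\cite{liu} is incorrect, as a small example in Section~\ref{sec:prelim} shows. Our results say much more: with enough firms and firm-specific weights, this model can simulate arbitrary dynamical systems.
\begin{itemize}
\item With a linear price and \emph{linear costs}, periodically sampled prices can iterate any continuous self-map of a cube, in any dimension, with any prescribed positive error per iteration. This holds for all time and on an open set of initial quantities (Theorem~\ref{thm:linear}).
\item With a linear price and \emph{convex quadratic costs}, any rational continuous piecewise affine self-map of a cube can be iterated with no error. The weights on previous quantities can all be taken below any given positive bound (Theorem~\ref{thm:exact}).
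\item There is one market of the second kind, with algebraic parameters, in which no algorithm decides whether a given rational initial vector leads to the Nash equilibrium. The same holds for convergence to period at most two, and the convergence time has no computable bound (Theorem~\ref{thm:undecidable}).
\end{itemize}

The model has no function or interaction matrix in which to store a program. Every firm sees the same price and responds to it in an increasing and convex way. Two ideas overcome this. First, we use the alternation of high and low prices described in~\cite{canovas,liu}. A high price causes overproduction, and the low price that follows makes low-cost firms cut back. For a suitable mixture of firms the two effects cancel after two rounds, and adding this mixture removes the restrictions of sign and convexity. Second, we correct for the effect of each firm's own quantity on its response. This effect is small in a large market, but any error would destroy an unbounded computation. We tune the parameters so that a certain linear image of the quantity vector is not affected at all.

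\subsection{Related work}

The closest work is~\cite{liu}. Its period-two phenomenon has a counterpart in symmetric neural networks with parallel updates~\cite{goles,marcus,koiran}. For gradual adjustment, Bischi, Chiarella, Kopel and Szidarovszky~\cite{bischi} give stability conditions and study the cycles and chaos that output constraints create, mainly in low-dimensional reductions with identical firms. Thus irregular behavior as such is known. To our knowledge, universality and undecidability are new for this model. They depend on discrete time: in continuous time the potential forces convergence for all positive speeds, as discussed in the recent work of Ghosh~\cite{ghosh}.

Rand~\cite{rand} and Dana and Montrucchio~\cite{dana} obtain complex duopoly dynamics by choosing nonlinear payoffs. Andrade, Frongillo and Piliouras show that replicator dynamics can approximate general dynamical systems~\cite{afp1} and are Turing complete~\cite{afp2}. They encode the target system in an unrestricted payoff matrix, and their Turing simulation runs on an invariant submanifold. Our games are potential games with a unique equilibrium and the same interaction between every two players, and the simulations in Theorems~\ref{thm:linear} and~\ref{thm:exact} hold on open sets.

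Several of our tools come from elsewhere. Piecewise affine systems are known to simulate Turing machines and to have undecidable stability problems~\cite{siegelmann,kcg,blondel}. Lemma~\ref{lem:kink} adapts the idea of letting one unit with memory play all units of a network in turn; see~\cite{cosnard,stelzer}. The coordinates in Lemma~\ref{lem:coordinates} are the observer form of control theory, which we use with nonlinear output injection as in~\cite{krener}. Our contribution is to realize these systems in a Cournot market.

\section{Preliminaries}\label{sec:prelim}

A \emph{market} consists of a constant $A>0$ and $n$ firms. In round $t$, firm $i$ produces $q_i^t\ge0$, and the price is $p^t=A-\sum_i q_i^t$. Producing $q$ costs firm $i$ the amount $c_iq+\gamma_iq^2$, where $c_i,\gamma_i\ge0$. The market has \emph{linear costs} if all $\gamma_i=0$. Firm $i$ puts a fixed \emph{weight} $a_i\in[0,1)$ on its previous quantity and weight $1-a_i$ on its best response. With $[s]_+=\max\{s,0\}$, the update rule is
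\begin{equation}\label{eq:update}
q_i^{t+1}=a_iq_i^t+u_i\,[\,p^t+q_i^t-c_i\,]_+,\qquad u_i=\frac{1-a_i}{2+2\gamma_i}.
\end{equation}
Every value $0<u_i\le(1-a_i)/2$ is obtained from some $\gamma_i\ge0$. The only fixed point of~\eqref{eq:update} is the Nash equilibrium. As in~\cite{liu}, the price may be negative. Adding one constant to $A$ and to all $c_i$ does not change the quantities, so this can be avoided on any bounded family of trajectories.

Quadratic costs alone do not produce longer periods. If all $a_i=0$, the classical energy argument~\cite{goles,marcus} applies to the symmetric function
\[
F(x,y)=\sum_{i\ne j}x_iy_j+\sum_i\big((1+\gamma_i)(x_i^2+y_i^2)-(A-c_i)(x_i+y_i)\big).
\]
Since $q^{t+2}$ minimizes $F(q^{t+1},\cdot)$ on $\R^n_+$, we have $F(q^{t+1},q^{t+2})\le F(q^t,q^{t+1})-\|q^{t+2}-q^t\|_2^2$, and hence $q^{t+2}-q^t\to0$.

Positive weights change this. Take $17$ firms with zero costs, $A=30$ and all $a_i=1/2$. The common quantity can follow the cycle $1\to4\to2\to1$. This cycle is attracting, because the Jacobian over three rounds has eigenvalues $3/16$ and $-7/8$.

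From now on $\|\cdot\|$ is the maximum norm, $e_j$ is a unit vector and $\one$ is the all-ones vector. A map $f:[0,1]^d\to[0,1]^d$ is extended to $\R^d$ by first clipping each coordinate to $[0,1]$. We call $f$ \emph{rational piecewise affine} if it is continuous and the cube is a finite union of rational simplices on each of which $f$ is affine with rational coefficients.

\begin{definition}[Realization]\label{def:realize}
A market \emph{realizes} $f:[0,1]^d\to[0,1]^d$ \emph{with error} $\varepsilon\ge0$ if there are integers $0\le t_1<\dots<t_d<T$, a number $\bar p$ and a relatively open set $U\subset\R^n_+$ such that the price readings
\[
x^r=\big(p^{rT+t_1}-\bar p,\ \dots,\ p^{rT+t_d}-\bar p\big)
\]
have the following properties.
\begin{enumerate}
\item[(a)] For every initial vector in $U$ and every $r\ge0$, we have $\|x^{r+1}-f(x^r)\|\le\varepsilon$.
\item[(b)] For every $x\in[0,1]^d$, some initial vector in $U$ gives $\|x^0-x\|\le\varepsilon$.
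\end{enumerate}
\end{definition}

For $\varepsilon=0$, this says that the readings always form an orbit of $f$, and that every orbit of $f$ in the cube occurs.

\section{Universal Oscillation}

We first reduce $f$ to a map with a single kink. We then run that map in an auxiliary market of price-taking firms. Finally, we replace the price takers by Cournot firms, approximately for linear costs and exactly for quadratic costs.

Let $S$ be the shift $S(\xi_1,\dots,\xi_k)=(\xi_2,\dots,\xi_k,0)$ on $\R^k$. For $\kappa\in\Q^k$, put
\[
\Psi(\xi)=S\xi+\kappa\,[\xi_1]_++e_1 .
\]
Given positive integers $B$ and $R_0$, we call $\xi$ \emph{working} if $\|\xi\|\le R_0$ and $\xi_1\le B$. We call it \emph{stopping} if $\|\xi\|\le R_0$ and $\xi_1\ge B+3$.

\begin{lemma}\label{lem:kink}
Let $f$ be rational piecewise affine. There are integers $0<\tau_1<\dots<\tau_d<k$, a nonzero $\kappa\in\Q^k$ with $\kappa_k=0$, a rational affine map $x\mapsto\xi(x)\in\R^k$, and positive constants $B,R_0,C,\eta_0$ with the following property. Suppose that $x\in[0,1]^d$, $0\le\eta\le\eta_0$, and
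\[
\|\xi^0-\xi(x)\|\le\eta_0,\qquad \|\xi^{t+1}-\Psi(\xi^t)\|\le\eta\quad(t\ge0).
\]
Then every $\xi^t$ is working, and the vectors $x^r=(\xi_1^{rk+\tau_1},\dots,\xi_1^{rk+\tau_d})$ satisfy
\[
\|x^{r+1}-f(x^r)\|\le C\eta,\qquad \|x^0-x\|\le C\big(\eta+\|\xi^0-\xi(x)\|\big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a circuit.} On the cube, each coordinate of $f$ is a maximum of minima of its affine pieces~\cite{ovchinnikov}. Maxima, minima and clipping can be expressed through $[\cdot]_+$. Hence $f$ is computed by a rational circuit of the following form.

Units $1,\dots,N$ are evaluated repeatedly in this order, and one pass is called a \emph{sweep}. Unit $i$ has the \emph{argument} $1+\sum_{j\ne i}W_{ij}y_j$, where $y_j$ is the most recent value of unit $j$. Its new value is the positive part of its argument. Units $1,2,3$ are \emph{clocks} and read nothing, so their value is $1$. Later units obtain constants from the first clock. The next $d$ units copy the values that the last $d$ units, the \emph{outputs}, had in the previous sweep. Apart from this, units read only earlier units of the same sweep. If the outputs have arguments $x\in\R^d$ in one sweep, they have arguments $f(x)$ in the next. Fix an integer $B\ge2$ such that all arguments in that next sweep are at most $B-1$ whenever $\|x\|\le2$.

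\textbf{Step 2: time slots.} Let $k=4^{N+1}$. The \emph{slots} of unit $i$ are the times $t\equiv4^i\pmod k$, and $\tau_1,\dots,\tau_d$ are the first slots of the outputs. A sum of at most three of the numbers $4,\dots,4^N$ is less than $k$ and determines its summands. In particular, the residues $4^i-4^j$ with $i\ne j$ are distinct and nonzero. For $1\le l<k$, put $\kappa_l=W_{ij}$ if $l\equiv4^i-4^j$. Call the remaining $l$ in this range \emph{free}, and put $\kappa_l=-H$ for them, where $H$ is an integer with
\[
H/2>2+NB\max_{i,j}|W_{ij}|.
\]
Put $\kappa_k=0$. Since $1$ is free, $\kappa\ne0$.

We claim that if $t$ is not a slot, then $t-4^c$ is free modulo $k$ for some clock $c$. Otherwise, for $c=1,2,3$ we can write $t\equiv4^c+4^{i_c}-4^{j_c}$ with $j_c\ne i_c$. Also $j_c\ne c$, because $t$ is not a slot. For $c\ne c'$, the multisets $\{c,i_c,j_{c'}\}$ and $\{c',i_{c'},j_c\}$ are then equal. This forces $j_c=j_{c'}$ and then $i_c=c'$. So $i_1=2$ and $i_1=3$, a contradiction.

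\textbf{Step 3: the orbit.} Write $s_t=\xi_1^t$. Unrolling the recursion gives, for $t\ge1$,
\begin{equation}\label{eq:unroll}
\Big|\,s_t-\xi^0_{t+1}-1-\sum_{l=1}^{\min\{t,k-1\}}\kappa_l[s_{t-l}]_+\Big|\le k\eta,
\end{equation}
where $\xi^0_{t+1}=0$ for $t\ge k$. For an exact orbit we can therefore prescribe $s_0,\dots,s_{k-1}$ by choosing $\xi^0$. Let $\xi(x)$ give the value $1$ at the clock slots, $x_i$ at time $\tau_i$, and $-1$ at all other times below $k$. This is a rational affine function of $x\in[0,1]^d$. Under the hypotheses of the lemma, $s_0,\dots,s_{k-1}$ differ from these values by $O(\eta+\|\xi^0-\xi(x)\|)$, which gives the estimate for $x^0$.

For small $\eta_0$, we prove by induction that $s_t\le B$ always, $s_t<0$ off the slots, $s_t\ge1/2$ at clock slots, and $|s_t|\le2$ at output slots. This holds for $t<k$. For $t\ge k$, only slots contribute to the sum in~\eqref{eq:unroll}. If $t$ is not a slot, Step 2 gives
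\[
s_t\le2+NB\max_{i,j}|W_{ij}|-H/2<0.
\]
If $t$ is a slot of unit $i$, then~\eqref{eq:unroll} is the rule of unit $i$ with error at most $k\eta$. So $s_t$ is within $O(\eta)$ of the argument that the exact circuit computes from the outputs of the previous sweep. This completes the induction and gives $\|x^{r+1}-f(x^r)\|\le C\eta$. Finally, $S^k=0$ and the bounds $s_0,\dots,s_{t-1}\le B$ give $\|\xi^t\|\le\|\xi^0\|+k(B\|\kappa\|+2)$, which determines $R_0$.
\end{proof}

We turn to the auxiliary market. Its firms are divided into \emph{pools} $0,\dots,k$, and the firms in pool $j$ have weight $\lambda_j$. Here $\lambda_0=0$, and $\lambda_1,\dots,\lambda_k$ are any distinct rationals in $(0,1)$. A state $X=(X_0,\dots,X_k)$ records the deviations of the pools' outputs from equilibrium, so the price deviation is $\pi(X)=-\one^\top X$. Put
\[
\Lambda=\diag(\lambda_0,\dots,\lambda_k),\qquad v=\sigma\Lambda\one,\qquad M=\Lambda-v\one^\top,\qquad V=\{X:X_0=0\}.
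\]
The matrix $M$ will describe rounds in which only low-cost firms respond to the price. The positive vector $z$ in the next lemma is the mixture of firms whose effect cancels.

\begin{lemma}\label{lem:coordinates}
For all sufficiently small rational $\sigma>0$, the following hold.
\begin{enumerate}
\item[(a)] $M$ has spectral radius less than $1$, maps $\R^{k+1}$ into $V$, and is invertible on $V$. The vector $z=(1-k\sigma,\sigma,\dots,\sigma)$ has positive entries and $Mz=0$.
\item[(b)] There are a rational isomorphism $\Gamma:V\to\R^k$ and $g\in\Q^k$ such that $(\Gamma X)_1=\pi(X)$ and $\Gamma M^2X=S\Gamma X+g\,\pi(X)$ for $X\in V$.
\item[(c)] For $1\le j\le k$, the vector $\zeta=\Gamma(M+\lambda_jI)e_j$ satisfies $\sum_{i=1}^k\lambda_j^{2(k-i)}\zeta_i\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\one^\top z=1$ and $\Lambda z=v$, so $Mz=0$. Row $0$ of $M$ is zero. The rest of (a) follows by continuity from $\sigma=0$.

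Let $s^k-g_1s^{k-1}-\dots-g_k$ be the characteristic polynomial of $M^2$ on $V$. Define linear forms on $V$ by $\Gamma_1=\pi$ and $\Gamma_{i+1}=\Gamma_iM^2-g_i\pi$. The Cayley--Hamilton theorem gives $\Gamma_{k+1}=0$, so $\Gamma=(\Gamma_1,\dots,\Gamma_k)$ satisfies the identities in (b). At $\sigma=0$, Horner's rule gives
\[
\sum_{i=1}^k s^{k-i}\,\Gamma_ie_j=-\prod_{1\le l\le k,\ l\ne j}(s-\lambda_l^2).
\]
These $k$ polynomials are linearly independent, and the $j$-th does not vanish at $\lambda_j^2$. So $\Gamma$ is invertible and (c) holds at $\sigma=0$, and by continuity for small $\sigma$.
\end{proof}

Fix such a $\sigma$. We now add firms that respond only when the price deviation exceeds a threshold. Given a finite set $\B$ of thresholds, vectors $w_b\in\R^{k+1}$ with positive entries, and one further threshold $h$, consider
\begin{equation}\label{eq:Phi}
\Phi(X)=MX+\sum_{b\in\B}w_b\,[\pi(X)-b]_++e_0\,[\pi(X)-h]_+ .
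\end{equation}
The thresholds in $\B$ will be crossed on a fixed schedule of period $2J$. For $1\le i\le J$, let $\B_{2i}$ consist of the $2i$ smallest elements of $\B$. For odd $t$, let $\B_t=\emptyset$. Extend this periodically, so that $\B_0=\B_{2J}$, and put
\[
\bar w_t=v+\sum_{b\in\B_t}w_b,\qquad M_t=\Lambda-\bar w_t\one^\top .
\]
Part (c) of the next lemma is needed only for the exact simulation.

\begin{lemma}\label{lem:program}
Let $\kappa\in\Q^k$ be nonzero with $\kappa_k=0$, and let $B,R_0$ be positive integers. There are $J$, rational data in~\eqref{eq:Phi} with $|\B|\ge2J$ and $\min\B=1<h$, and a rational affine bijection $E:\R^k\to V$ with $\pi(E(\xi))=h+\xi_1$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\xi$ is working, then $X^t=\Phi^t(E(\xi))$ satisfies $X^{2J}=E(\Psi(\xi))$. For $0\le t<2J$, we have $\pi(X^t)\ge b+1$ for $b\in\B_t$, and $\pi(X^t)\le b-1$ for $b\in\B\setminus\B_t$. For $0<t<2J$, we also have $\pi(X^t)\le h-1$.
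\item[(b)] If $\xi$ is stopping, then $\Phi^{2k}(E(\xi))=0$.
\item[(c)] The product $M_{2J-1}\cdots M_0$ is nilpotent. For $1\le j\le k$, the unique $2J$-periodic solution of $\lambda_j\dot\rho_{t+1}=M_t\dot\rho_t-e_j$ satisfies $\one^\top\dot\rho_0\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{instruction} is a map $D\mapsto SD+\psi(D_1)$ of $\R^k$. We write $\Psi$, up to conjugacy, as a composition of $J$ instructions, and then execute each instruction in two rounds.

\textbf{Step 1: the instructions.} Let $\Omega=S+e_ke_1^\top$ be the cyclic shift. The linear instructions are exactly the matrices $\Omega Y$, where $Y$ agrees with the identity outside its first column. A block of $k$ instructions, with $\Omega Y$ in position $i$ and $\Omega$ elsewhere, has product $\Omega^{-(i-1)}Y\Omega^{i-1}$. This is an arbitrary matrix that agrees with the identity outside column $i$. By Gaussian elimination, every matrix, singular or not, is a product of such matrices. A constant can be added in the last instruction. Thus every rational affine map is a composition of rational affine instructions.

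Put $\beta=\Gamma Me_0=-\Gamma v$, so that $\beta_1=\one^\top v>0$. Choose an invertible rational matrix $L=\diag(1,L')$, where $L'$ sends $(\beta_1,\dots,\beta_{k-1})$ to $(\kappa_1,\dots,\kappa_{k-1})$. Then $SL\Omega^{-1}\beta=\kappa$. Instruction $0$ is
\[
D\mapsto\Omega D+\beta\,[D_1]_+ .
\]
Follow it by affine instructions with composition $D\mapsto L^{-1}(SL\Omega^{-1}D+e_1)$. Together they compute $L^{-1}\circ\Psi\circ L$. Finally, append two blocks of $k$ linear instructions, listed in order of execution:
\[
\Omega\Delta^{-1},\Omega,\dots,\Omega\quad\text{and}\quad\Omega\Delta,\Omega,\dots,\Omega,\qquad\text{where }\Delta=\diag(\nu,1,\dots,1).
\]
Their composition is the identity for every $\nu\ne0$. Let $\psi_0,\dots,\psi_{J-1}$ be the functions of all these instructions. Let $P_i$ be the linear part of instruction $i$, with $P_0=\Omega$ and indices modulo $J$. The product $P=P_{J-1}\cdots P_0=L^{-1}SL$ is nilpotent, and $Pe_1=0$.

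\textbf{Step 2: the choice of $\nu$.} For $1\le j\le k$ and $\zeta$ as in Lemma~\ref{lem:coordinates}(c), consider the finite sum
\begin{equation}\label{eq:sum}
\sum_{l\ge0}\lambda_j^{-2l-2}\,e_1^\top P_{-1}P_{-2}\cdots P_{-l}\,\zeta .
\end{equation}
For $l<J$, the product $P_{-1}\cdots P_{-l}$ depends on $\nu$ only when $k\le l<2k$, and then it equals $\Delta\Omega^{l-k}$. For $l\ge J$, it is a positive power of $P$ times one of the products with $l<J$. It is then independent of $\nu$, because $P\Delta=P$. So~\eqref{eq:sum} is an affine function of $\nu$ with slope $\sum_{i=1}^k\lambda_j^{-2(k+i)}\zeta_i$. This slope is nonzero by Lemma~\ref{lem:coordinates}(c). Fix a rational $\nu\ne0$ for which~\eqref{eq:sum} is nonzero for every $j$.

\textbf{Step 3: one price interval for each instruction.} Let the integer $R\ge B+3$ bound $\|D\|$ before and after every instruction, starting from any $D=L^{-1}\xi$ with $\|\xi\|\le R_0$. Choose integers $h_i$ and $h_i'$, with $h_0=h_J=h$, such that the intervals
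\begin{align*}
I_i&=h_i+[-R-1,R+1]\quad(1\le i<J), & I_0&=h+[-R-1,B+1],\\
I_i'&=h_i'+[-R-1,R+1]\quad(2\le i\le k), & I_1'&=h+[B+2,R+1]
\end{align*}
are disjoint, lie in $(1,\infty)$, and occur in the order $I_1,\dots,I_{J-1},I_0,I_1',\dots,I_k'$. Let $\B$ consist of $1$ and all their endpoints. With $h'_{k+1}=0$, define $\phi:\R\to\R^k$ by
\[
\phi(s)=\begin{cases}
gs & \text{for }s\le1,\\
\psi_i(s-h_i)+h_{i+1}e_1 & \text{for }s\in I_i,\\
h'_{i+1}e_1 & \text{for }s\in I_i'.
\end{cases}
\]
Interpolate affinely in the gaps, and continue as a constant after $I_k'$.

Since $Se_1=0$, the map $Z\mapsto SZ+\phi(Z_1)$ sends $D+h_ie_1$ to $SD+\psi_i(D_1)+h_{i+1}e_1$ whenever $h_i+D_1\in I_i$. Start it at $L^{-1}\xi+he_1$. If $\xi$ is working, it executes the $J$ instructions and ends at $L^{-1}\Psi(\xi)+he_1$. Before instruction $i$, the first coordinate lies in $I_i$ at distance at least $1$ from the endpoints. If $\xi$ is stopping, the first coordinate visits $I_1',\dots,I_k'$, and the state after $k$ steps is $S^kL^{-1}\xi=0$. Put $E(\xi)=\Gamma^{-1}(L^{-1}\xi+he_1)$.

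\textbf{Step 4: positive coefficients.} The change of slope of $\phi$ at $h$ is $\beta$. So there are rational vectors $\delta_b$ with
\[
\phi(s)=gs+\sum_{b\in\B}\delta_b[s-b]_++\beta[s-h]_+ .
\]
Solve $\Gamma Mw_b=\delta_b$ over $\Q$. Adding a multiple of $z$ preserves this equation, so we can make every $w_b$ positive. If $X\in V$ and $\pi(\Phi(X))\le0$, then $\Phi^2(X)=M\Phi(X)\in V$, and Lemma~\ref{lem:coordinates}(b) gives
\[
\Gamma\Phi^2(X)=S\Gamma X+\phi\big((\Gamma X)_1\big).
\]
The states $X=\Gamma^{-1}Z$ to which Step 3 applies this map form a bounded set, independent of the $w_b$, and satisfy $\pi(X)\ge2$. For them, $\pi(\Phi(X))\le\pi(MX)-\one^\top w_1$. After adding a further large multiple of $z$ to $w_1$, this is at most $0$. Parts (a) and (b) now follow from Step 3.

\textbf{Step 5: part (c).} Comparing slopes on $I_i$ (to the left of $h$ when $i=0$) gives $\Gamma MM_{2i}=P_i\Gamma$ on $V$. Thus $M_{2J-1}\cdots M_0$ maps into $V$ and is conjugate to $P$ there, so it is nilpotent. As $\lambda_j\ne0$, the recursion in (c) has a unique periodic solution. Its terms with even index lie in $V$ and satisfy
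\[
\lambda_j^2\,\Gamma\dot\rho_{2i+2}=P_i\,\Gamma\dot\rho_{2i}-\zeta .
\]
Iterating backwards shows that $\one^\top\dot\rho_0=-(\Gamma\dot\rho_0)_1$ equals~\eqref{eq:sum}, which is nonzero.
\end{proof}

We now apply Lemma~\ref{lem:program} to the data of Lemma~\ref{lem:kink} and describe $\Phi$ in terms of firms. First we choose initial states. Let $X(x)$ be the preimage of $E(\xi(x))$ under $M$ in $V$, plus a fixed rational multiple of $z$. Take this multiple so large that $X(x)$ has positive entries for all $x\in[0,1]^d$. Then $\pi(X(x))<0$ and $\Phi(X(x))=E(\xi(x))$. In the proofs below, the initial time is therefore numbered $-1$.

Choose an integer $p^*$ such that $|\pi|\le p^*-2$ at all states $X(x)$ and along all orbit segments in Lemma~\ref{lem:program}(a) and (b). Put
\[
y_j^*=\frac{v_jp^*}{1-\lambda_j},\qquad A=p^*+\sum_jy_j^* .
\]
We use the following groups of firms. Each group $\theta$ has a pool, a \emph{gain} $w_\theta$ and a cost coefficient $c_\theta$. We write $\lambda_\theta$ for the weight of its pool.
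\begin{center}
\begin{tabular}{lccc}
\hline
group & pool & gain & cost coefficient\\
\hline
incumbents $j$, for $1\le j\le k$ & $j$ & $v_j$ & $0$\\
entrants $(j,b)$, for $0\le j\le k$ and $b\in\B$ & $j$ & $(w_b)_j$ & $p^*+b$\\
switch & $0$ & $1$ & $p^*+h$\\
\hline
\end{tabular}
\end{center}
Let $y_\theta$ be the total output of group $\theta$. The \emph{pooled state} $X$ is defined by $X_j=\sum_{\theta\text{ in pool }j}y_\theta-y_j^*$, so the price is $p=p^*+\pi(X)$. If $p\ge0$ and all groups follow the price-taking rule
\begin{equation}\label{eq:taker}
y_\theta\ \mapsto\ \lambda_\theta y_\theta+w_\theta[p-c_\theta]_+,
\end{equation}
then $X$ moves to $\Phi(X)$. Let $q(x)$ be the quantity vector in which the incumbents $j$ share $y_j^*+X_j(x)$ equally, the switch firms share $X_0(x)$ equally, and all other firms produce nothing. Its pooled state is $X(x)$, and it is rational when $x$ is.

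With linear costs, a firm behaves like a price taker if it responds only rarely. We arrange this by adding firms that flood the market most of the time.

\begin{theorem}\label{thm:linear}
For every continuous $f:[0,1]^d\to[0,1]^d$ and every $\varepsilon>0$, some market with linear costs and rational parameters realizes $f$ with error $\varepsilon$.
\end{theorem}

\begin{proof}
By uniform approximation we may assume that $f$ is rational piecewise affine. Take the groups above and a large integer $G\ge2A$. Implied constants do not depend on $G$.

\textbf{Step 1: the market.} For each group choose a rational weight $a_\theta\in(0,1)$ with $|a_\theta^G-\lambda_\theta|\le1/G$. Put
\[
\mu_\theta=a_\theta^{G-1}(1-a_\theta)/2\le1/G,
\]
and give the group $m_\theta=\lceil w_\theta/\mu_\theta\rceil$ firms with linear costs. Add a \emph{flood} group with zero costs and weight $a_*=G^{-2}$. Define $\mu_*$ in the same way, and give this group $m_*=\lceil1/(G\mu_*)\rceil\ge2$ firms. We count it in pool $0$, with gain $0$. For every group, including the flood group, $|m_\theta\mu_\theta-w_\theta|\le2/G$.

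Suppose that $p^t\ge1$. In each of the rounds $t+1,\dots,t+G-1$, every flood firm produces at least $a_*^{G-2}(1-a_*)/2=\mu_*/a_*$. So the rivals of any firm produce at least $(m_*-1)\mu_*/a_*\ge G/2\ge A$, and all best responses to these rounds are zero. Hence a firm $i$ in group $\theta$ satisfies
\[
q_i^{t+G}=a_\theta^Gq_i^t+\mu_\theta[p^t+q_i^t-c_\theta]_+ .
\]
Sum this over the group, and use $p^t\le A$ and $y_\theta^t\le A$. The new total differs from the value in~\eqref{eq:taker} by at most $4A/G$.

Now sample the market once every $G$ rounds, and write $X^{-1},X^0,X^1,\dots$ for the sampled pooled states. We have shown that, for some positive $\delta=O(1/G)$,
\begin{equation}\label{eq:pseudo}
\|X^{t+1}-\Phi(X^t)\|\le\delta\qquad\text{whenever }\pi(X^t)\ge1-p^*.
\end{equation}

\textbf{Step 2: the readings.} Let $U$ consist of the initial vectors with $\|X^{-1}-X(x)\|<\delta$ for some $x\in[0,1]^d$. Define $\xi^i$ by setting coordinate $0$ of $X^{2Ji}$ to zero and applying $E^{-1}$. We claim that $\|\xi^0-\xi(x)\|=O(\delta)$ and, uniformly in $i$,
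\[
|X_0^{2Ji}|\le\delta,\qquad\|\xi^{i+1}-\Psi(\xi^i)\|=O(\delta).
\]
For large $G$ we have $1-p^*\le\pi(X^{-1})\le1$, so $\Phi(X^{-1})=MX^{-1}\in V$. By~\eqref{eq:pseudo}, this gives the bounds on $X_0^0$ and $\xi^0$.

Suppose that the bounds hold up to sample $2Ji$. Lemma~\ref{lem:kink}, applied to $\xi^0,\dots,\xi^i$ continued by exact iteration, shows that $\xi^i$ is working. Since $\Phi$ is Lipschitz, repeated use of~\eqref{eq:pseudo} gives
\[
\|X^{2Ji+t}-\Phi^t(E(\xi^i))\|=O(\delta)\qquad(0\le t\le2J),
\]
with a constant that depends only on $\Phi$ and $J$. The choice of $p^*$ ensures that~\eqref{eq:pseudo} applies at each of these steps when $G$ is large. At $t=2J-1$, the price deviation is at most $1$ by Lemma~\ref{lem:program}(a), so $\Phi$ maps this state into $V$. Thus $|X_0^{2J(i+1)}|\le\delta$, and $\xi^{i+1}=\Psi(\xi^i)+O(\delta)$. This proves the claim.

The price at sample $2Ji$ is $p^*+h+\xi_1^i+O(\delta)$. By Lemma~\ref{lem:kink}, the market realizes $f$ with error $O(1/G)$. In the notation of Definition~\ref{def:realize}, we have $\bar p=p^*+h$, $T=2JkG$ and $t_i=(1+2J\tau_i)G$.
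\end{proof}

For an exact simulation we must deal with the term $q_i^t$ inside the bracket in~\eqref{eq:update}. Because of it, a firm carries over the fraction $a_i+u_i$ of its quantity when it responds, and the fraction $a_i$ otherwise. Groups with different costs therefore cannot be pooled exactly. We replace the pooled state by a slightly different, time-periodic linear combination of the outputs, and tune the market so that this combination follows $\Phi$ without error.

\begin{lemma}\label{lem:exact}
For every sufficiently large $m$, there is a market with $m$ firms in each group of the table, real algebraic parameters, and weights $a_\theta=\lambda_\theta+O(1/m)$, that has the following property. There are a relatively open set $U$ containing every $q(x)$, and an affine map $q\mapsto\xi^0(q)$ with $\xi^0(q(x))=\xi(x)$. Start from $q\in U$ in round $-1$, and put $\xi^i=\Psi^i(\xi^0(q))$.
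\begin{enumerate}
\item[(a)] If $\xi^0,\dots,\xi^{i-1}$ are working, then $p^{2Ji}=p^*+h+\xi^i_1$.
\item[(b)] If in addition $\xi^i$ is stopping, then the quantities converge to the Nash equilibrium, whose price is $p^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the equations for the parameters.} A firm in group $\theta$ has cost coefficient $c_\theta$, weight $a_\theta$ and $u_\theta=\omega_\theta/m$. For the incumbents $j$, take $\omega_\theta=v_j$ and $a_\theta=\lambda_j-v_j/m$. For the switch and for the entrants $(j,b)$ with $b\notin\B_0$, take $\omega_\theta=w_\theta$ and $a_\theta=\lambda_\theta$. All firms in pool $0$ have weight $0$. The unknowns are the $2J(k+1)$ gains $\omega_\theta$ of the entrants with $b\in\B_0$, and the $2Jk$ weights $a_\theta$ of those among them with $j\ge1$. We call the latter groups \emph{tuned}.

For a tuned group $\theta=(j,b)$, put $\alpha_{\theta,t}=a_\theta+\omega_\theta/m$ if $b\in\B_t$, and $\alpha_{\theta,t}=a_\theta$ otherwise. Let $\rho_{\theta,t}\in\R^{k+1}$ be the $2J$-periodic solution of
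\begin{equation}\label{eq:rho}
\alpha_{\theta,t}\,\rho_{\theta,t+1}=M_t\,\rho_{\theta,t}+\bar w_t .
\end{equation}
By the nilpotency in Lemma~\ref{lem:program}(c), it exists and is unique when the $\alpha_{\theta,t}$ are nonzero. It is a rational function of $a_\theta$ and $\omega_\theta/m$ with rational coefficients. For every other group in pool $j$, put $\alpha_{\theta,t}=\lambda_j$ and $\rho_{\theta,t}=e_j$. Then~\eqref{eq:rho} holds for these groups too, because $M_te_j+\bar w_t=\lambda_je_j$.

We impose the conditions
\begin{align}
\one^\top\rho_{\theta,0}&=1&&\text{for every tuned }\theta,\label{eq:price}\\
\sum_{\theta=(j,b):\ b\in\B_t}\omega_\theta\,(s-b)\,\rho_{\theta,t+1}&=\sum_{b\in\B_t}(s-b)\,w_b&&\text{for all even }t\text{ and all }s\in\R.\label{eq:gain}
\end{align}
Comparing the coefficients of $1$ and $s$, we see that~\eqref{eq:gain} consists of $2J(k+1)$ scalar equations. So the system is square.

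\textbf{Step 2: solving the equations.} Regard $1/m$ as a real parameter. When it is zero, $a_\theta=\lambda_\theta$ and $\omega_\theta=w_\theta$ is a solution, with $\rho_{\theta,t}=e_j$ in pool $j$. We check that the Jacobian in the unknowns is invertible there.

At parameter zero, \eqref{eq:price} involves only $a_\theta$. Differentiating~\eqref{eq:rho} in $a_\theta$ gives the recursion of Lemma~\ref{lem:program}(c), so the derivative of $\one^\top\rho_{\theta,0}$ is nonzero. The Jacobian is thus block triangular, and it remains to treat~\eqref{eq:gain} as a function of the gains. A variation $\dot\omega$ in the kernel satisfies
\[
\sum_{b\in\B_t}\dot\omega_{(j,b)}(s-b)=0\qquad\text{for all }j,\ s\text{ and even }t.
\]
Each set in the chain $\B_2\subset\B_4\subset\dots\subset\B_{2J}$ adds two thresholds $b\ne b'$, and the polynomials $s-b$ and $s-b'$ are linearly independent. Hence $\dot\omega=0$.

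By the implicit function theorem, for large $m$ there is a solution with invertible Jacobian and
\[
a_\theta=\lambda_\theta+O(1/m),\qquad\omega_\theta=w_\theta+O(1/m),\qquad\rho_{\theta,t}=e_j+O(1/m).
\]
It is an isolated complex solution of rational equations with rational coefficients, so it is algebraic. For large $m$, all groups satisfy $0\le a_\theta<1$ and $0<u_\theta\le(1-a_\theta)/2$. These parameters therefore define a market with convex quadratic costs.

\textbf{Step 3: the exact identity.} Let $\tilde y_\theta=y_\theta-y_j^*$ for the incumbents $j$, and $\tilde y_\theta=y_\theta$ for all other groups. Put
\[
\hat X^t=\sum_\theta\tilde y_\theta^t\,\rho_{\theta,t},\qquad s=p^t-p^*=-\sum_\theta\tilde y^t_\theta .
\]
Let $\chi_t=1$ if $2J$ divides $t$, and $\chi_t=0$ otherwise. When $\chi_t=1$, condition~\eqref{eq:price} gives $s=\pi(\hat X^t)$.

Call round $t$ \emph{regular} if the following hold:
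\begin{itemize}
\item $p^t>0$;
\item each entrant in $(j,b)$ has a positive best response exactly when $b\in\B_t$;
\item the switch firms have best response zero if $\chi_t=0$;
\item all firms in pool $0$ produce nothing if $t$ is even.
\end{itemize}
In a regular round, summing~\eqref{eq:update} over a group gives
\[
\tilde y_\theta^{t+1}=\alpha_{\theta,t}\,\tilde y_\theta^t+
\begin{cases}
v_js&\text{for the incumbents }j,\\
\omega_\theta(s-b)&\text{for the entrants }(j,b)\text{ with }b\in\B_t,\\
0&\text{for the other entrants},\\
\chi_t[s-h]_+&\text{for the switch}.
\end{cases}
\]
For pool $0$ we have used that its firms respond only in even rounds, when their own quantities are zero. Multiply by $\rho_{\theta,t+1}$, sum over $\theta$, and apply~\eqref{eq:rho} and~\eqref{eq:gain}:
\begin{align}
\hat X^{t+1}&=M_t\hat X^t-\bar w_ts+vs+\sum_{b\in\B_t}(s-b)w_b+\chi_t\,e_0[s-h]_+\notag\\
&=M_t\hat X^t-\sum_{b\in\B_t}b\,w_b+\chi_t\,e_0[\pi(\hat X^t)-h]_+ .\label{eq:identity}
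\end{align}
If $\pi(\hat X^t)$ satisfies the inequalities of Lemma~\ref{lem:program}(a) for $t$ modulo $2J$, the right side is exactly $\Phi(\hat X^t)$.

\textbf{Step 4: the rounds are regular.} Call a quantity vector \emph{light} if every non-incumbent produces less than $K/m$. By~\eqref{eq:update}, $q_i^{t+1}\le a_iq_i^t+u_iA$. So we can fix $K$, independent of $m$, such that light vectors stay light and every $q(x)$ is light. For a light vector, the pooled state satisfies $X^t=\hat X^t+O(1/m)$. Consequently $p^t$, and also $p^t+q_i^t$ for each non-incumbent $i$, is within $O(1/m)$ of $p^*+\pi(\hat X^t)$. Take $m$ so large that these errors are less than $1$.

Let $U$ be the set of light initial vectors with $1-p^*<\pi(\hat X^{-1})<0$. It contains $q(x)$, for which $\hat X^{-1}=X(x)$. For $q\in U$, round $-1$ is regular, so $\hat X^0=M\hat X^{-1}\in V$. Put $\xi^0(q)=E^{-1}(M\hat X^{-1})$.

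We now argue by induction on the round. Suppose that $\xi^i$ is working, $0\le t<2J$, all rounds before $2Ji+t$ are regular, and $\hat X^{2Ji+t}=\Phi^t(E(\xi^i))$. The margins in Lemma~\ref{lem:program}(a) and the choice of $p^*$ give the first three conditions of regularity. The fourth holds because the firms in pool $0$ have weight zero and do not respond in odd rounds. So~\eqref{eq:identity} gives $\hat X^{2Ji+t+1}=\Phi^{t+1}(E(\xi^i))$. It follows that $\hat X^{2Ji}=E(\xi^i)$ whenever $\xi^0,\dots,\xi^{i-1}$ are working. This proves (a).

\textbf{Step 5: stopping.} For any light vector with non-negative price, comparing~\eqref{eq:update} with~\eqref{eq:taker} gives $X^{t+1}=\Phi(X^t)+O(1/m)$. In the situation of (b), we have $X^{2Ji}=E(\xi^i)+O(1/m)$. By Lemma~\ref{lem:program}(b) and the choice of $p^*$, the price stays positive for the next $2k$ rounds, and $X^{2Ji+2k}=O(1/m)$.

Choose a norm in which $M$ is a contraction, and a ball around $0$ in this norm on which $|\pi|\le1/2$. On this ball $\Phi=M$. So for large $m$ the pooled state enters the ball and never leaves it. From then on all non-incumbents have best response zero, and their quantities tend to zero. Hence $X^{t+1}-MX^t\to0$, which gives $X^t\to0$ and $p^t\to p^*$. Each incumbent in pool $j$ obeys $q^{t+1}=\lambda_jq^t+v_jp^t/m$, so its quantity converges as well. The limit is a fixed point of~\eqref{eq:update}, and thus the Nash equilibrium.
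\end{proof}

\begin{theorem}\label{thm:exact}
Let $f:[0,1]^d\to[0,1]^d$ be rational piecewise affine, and let $\bar a>0$. Some market with convex quadratic costs, real algebraic parameters and all weights below $\bar a$ realizes $f$ with error $0$.
\end{theorem}

\begin{proof}
Choose all $\lambda_j<\bar a$ and apply Lemma~\ref{lem:exact} with large $m$. Restrict $U$ to the vectors $q$ with $\|\xi^0(q)-\xi(x)\|<\eta_0$ for some $x\in[0,1]^d$. This set is relatively open and contains every $q(x)$. Lemma~\ref{lem:kink} with $\eta=0$ shows that all $\xi^i$ are working. The same lemma and Lemma~\ref{lem:exact}(a) give both parts of Definition~\ref{def:realize}, with $\bar p=p^*+h$, $T=2Jk$ and $t_i=1+2J\tau_i$.
\end{proof}

Finally, we let the market run a counter machine and use the stopping states to send it to the equilibrium when the machine halts.

\begin{theorem}\label{thm:undecidable}
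For every $\bar a>0$, there is a market with convex quadratic costs, real algebraic parameters and all weights below $\bar a$ for which both of the following questions about a rational initial vector are undecidable.
\begin{enumerate}
\item[(a)] Do the quantities converge to the Nash equilibrium?
\item[(b)] Do they converge to the Nash equilibrium or to an oscillation of period two?
\end{enumerate}
Moreover, no computable function of the rational initial vector bounds, for all convergent trajectories, the round after which the price stays within $1$ of the equilibrium price.
\end{theorem}

\begin{proof}
By Minsky's theorem~\cite{minsky}, there is a two-counter machine for which it is undecidable whether it halts from a given configuration. Its steps test counters for zero, increment them, or decrement nonzero ones. Number its states $1,\dots,\ell$. In the usual way~\cite{kcg}, encode state $i$ with counters $n_1,n_2$ by $(i/\ell,2^{-n_1},2^{-n_2})$. Add a fourth coordinate, the \emph{flag}, which is initially $0$.

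Consider the disjoint boxes $\{i/\ell\}\times I\times I'\times[0,1]$, where each of $I,I'$ is $[0,1/2]$ or $\{1\}$. On each box, one step of the machine is a rational affine map into $[0,1]^4$. We let this step set the flag to $1$ if $i$ is the halting state, and to $0$ otherwise. In the halting state the other coordinates are unchanged. Triangulate the cube rationally so that these boxes are subcomplexes, send the vertices outside them to $0$, and interpolate. This gives a rational piecewise affine map $f$.

Take the circuit and the bound $B$ from Step 1 of the proof of Lemma~\ref{lem:kink}. Append a last unit, the \emph{alarm}, whose argument is $B+3$ times the flag output and which no unit reads. Construct $k$, $\kappa$, $\xi(x)$ and $R_0$ for the enlarged circuit as in Steps 2 and 3. Lemmas~\ref{lem:coordinates}--\ref{lem:exact} use only these data and $B$. Applied with all $\lambda_j<\bar a$, they give our market.

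Let $x$ encode a configuration. Then $q(x)$ is rational and computable from that configuration. The induction in Lemma~\ref{lem:kink}, with $\eta=0$, applies to the orbit of $\xi(x)$ until the alarm first has a positive argument. Up to that time, all $\xi^i$ are working and the sweeps follow the machine.

If the machine halts, the alarm eventually has argument $B+3$. At the first such time $i$, we still have $\|\xi^i\|\le R_0$, since that bound uses only earlier arguments. So $\xi^i$ is stopping, and the market converges to the equilibrium by Lemma~\ref{lem:exact}(b).

If the machine does not halt, every $\xi^i$ is working. By Lemma~\ref{lem:exact}(a), the price $p^{2Ji}$ equals $p^*+h+1$ whenever $i$ is a clock slot, and is below $p^*+h$ whenever $i$ is not a slot. So the prices in even rounds do not converge, and the trajectory approaches neither the equilibrium nor an oscillation of period two. Thus (a) and (b) are both equivalent to halting.

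While the machine runs, the price equals $p^*+h+1>p^*+1$ at least once in every sweep. A computable bound on the convergence time would therefore give a computable bound on the halting time, which is impossible.
\end{proof}

\section{Conclusion}

With full adjustment, a Cournot market with a linear price has no period longer than two. With gradual adjustment at firm-specific speeds, the same model is approximately universal for linear costs. For convex quadratic costs it iterates rational piecewise affine maps exactly, and convergence to the equilibrium from a given initial vector is undecidable. The only nonlinearity involved is that a best response cannot be negative.

Our constructions use very many firms. Theorem~\ref{thm:linear} uses weights close to one, and Theorems~\ref{thm:exact} and~\ref{thm:undecidable} use large quadratic coefficients. We do not know whether undecidability holds with linear costs. In that case the gain of a group is determined by its weight and its integer size, which leaves too few continuous parameters for~\eqref{eq:price} and~\eqref{eq:gain}. We also leave open whether universality holds when all firms share one weight, and whether one can decide if a given market converges from all initial vectors.

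\end{document}
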